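# ON PROCEEDING FROM DEAD POINTS IN INERTIA-CONTROLLING METHODS FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedure of Forsgren, Gill and Murray stops at a dead point of a quadratic program once the point is shown to be a local minimizer. We ask whether a method has to stop there. The feasible region is assumed bounded. We first show that only strict local minimizers are stable stopping points: near any other point, a suitable arbitrarily small linear perturbation of the objective leaves no first-order point with a positive-semidefinite reduced Hessian. We then call a point *escapable* if a lower objective value can be reached along a feasible path with no ascent. From an escapable local minimizer, inertia-controlled steps of zero curvature suffice to reach a point that is not a local minimizer. For rational data, we classify the complexity of deciding escapability by the inertia of the Hessian. The problem is polynomial for semidefinite Hessians. For indefinite Hessians it is $\mathrm{P}^{\mathrm{NP}}$-complete with one negative eigenvalue and PSPACE-complete with two or more. Hardness holds for Hessians of rank two and three respectively, at nondegenerate local minimizers where only artificial constraints have zero multipliers.

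**Key words.** Quadratic programming, dead point, artificial constraint, zero curvature, perturbation, PSPACE-completeness.

**AMS subject classifications.** 90C20, 90C60, 65K05

## 1. Introduction

We consider the quadratic program

$$
\text{minimize}\quad \varphi(x)=c^Tx+\tfrac12x^THx\qquad\text{subject to}\quad \mathcal Ax\ge\beta, \tag{1.1}
$$

where $H$ is symmetric and the feasible region is bounded. An inertia-controlling (ICQP) method maintains a working set for which the reduced Hessian has at most one nonpositive eigenvalue. When the regular constraints cannot provide such a set, artificial constraints are added.

Forsgren, Gill and Murray [11] studied the *dead points* of these methods, at which the first-order conditions hold but some multiplier is zero. Their procedure looks for a feasible direction of negative curvature, and stops if it can show that the point is a local minimizer. They also proved that artificial constraints do not make this verification harder.

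The verdict may nevertheless depend on where an artificial constraint was placed. Consider

$$
\text{minimize}\quad x_1(1-x_2)\qquad\text{subject to}\quad 0\le x_1\le1,\quad 0\le x_2\le2 .
$$

With the artificial constraint $x_2=\frac12$, the point $(0,\frac12)$ is correctly identified as a local minimizer. Yet $x_2$ can be increased to $\frac32$ at no cost, after which descent resumes.

This suggests the question of this paper: *from which dead points can a method proceed, and how hard is it to tell?* We call a point *escapable* if some feasible path along which $\varphi$ never increases leads from it to a lower value. Otherwise the point is *final*.

A degenerate vertex of a linear program can be removed by perturbation [6]. In Section 3 we prove a counterpart for dead points. Every point other than a strict local minimizer can be removed as a stopping point by a small change in $c$, without creating another stopping point nearby. In Section 4 we show that the flat part of an escape can always be made under inertia control.

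The remaining sections determine the complexity of deciding escapability, for each pair of numbers $i_p$ and $i_n$ of positive and negative eigenvalues of $H$.

| | $i_n=0$ | $i_n=1$ | $i_n\ge2$ |
|---|---|---|---|
| $i_p=0$ | P | P | P |
| $i_p\ge1$ | P | $\mathrm{P}^{\mathrm{NP}}$-complete | PSPACE-complete |

The hard instances involve no copositivity test, and the procedure of [11] identifies them as local minimizers at once. Thus artificial constraints, though harmless for verification, can conceal a problem that is harder than global minimization, unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$.

Earlier work concerns the verification or computation of local minimizers and first-order points. Verifying a local minimizer is NP-hard [19, 20], as is finding one [1], and finding a first-order point is CLS-complete [10]. With one negative eigenvalue, global minimization is NP-hard [21], but Kontogiannis, Pagourtzis and Panageas [14] compute a local minimizer in polynomial time. With two, verification and computation become hard [7, 14]. For final points the boundary lies elsewhere: we show that finding one is NP-hard already when $i_p=i_n=1$.

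Plateaus with and without exits are familiar in discrete local search [12], and related notions appear in the study of spurious valleys [25]. Connectivity of the solutions of a Boolean formula is PSPACE-complete [13], so hardness for Hessians of unbounded rank might be expected. The content of our classification is the exact role of the inertia. We know of no earlier treatment of escapability for quadratic programs.

## 2. Basics

**2.1. Notation.** The feasible region is denoted by $X$ and the gradient by $g(x)=Hx+c$. The point to be examined is $x_0\in X$, and $\gamma=\varphi(x_0)$. The set $S(x_0)$ is the connected component of $\{x\in X:\varphi(x)\le\gamma\}$ that contains $x_0$.

**2.2. Terminology.** The *reduced Hessian at* $y\in X$ is the restriction of $H$ to the null space of the regular constraints active at $y$. This space is parallel to the smallest face of $X$ containing $y$. An empty matrix is regarded as positive definite.

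A point $y\in X$ is a *first-order point* if $g(y)^T(y'-y)\ge0$ for all $y'\in X$. It is a *second-order point* if, in addition, its reduced Hessian is positive semidefinite. Local minimizers are second-order points, as are dead points whose working sets contain only regular constraints.

A *descent path* is a continuous path in $X$ along which $\varphi$ is nonincreasing.

**2.3. Assumptions.** The set $X$ is nonempty and bounded. No nondegeneracy is assumed. In statements about complexity, the data and $x_0$ are rational and written in binary, and completeness refers to polynomial-time many-one reductions.

**2.4. Optimality conditions.** Let $C(y)$ be the cone of feasible directions $d$ at $y$ with $g(y)^Td=0$. Majthay [18] and Contesse [8] showed that $y$ is a local minimizer if and only if it is a first-order point and $d^THd\ge0$ on $C(y)$. A first-order point is a strict local minimizer if $d^THd>0$ for all nonzero $d\in C(y)$. We use the first criterion in the following form.

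LEMMA 2.1. *A point $y\in X$ fails to be a local minimizer if and only if some $y'\in X$ satisfies*

$$
g(y)^T(y'-y)\le0\quad\text{and}\quad\varphi(y')<\varphi(y). \tag{2.1}
$$

*In that case $y$ is escapable.*

*Proof.* If the criterion fails, a short step along a violating direction gives $y'$. Conversely, (2.1) implies that along $y'-y$ either the slope is negative, or the slope is zero and the curvature is negative. In both cases $\varphi$ initially decreases. □

A closed set $K\subseteq X$ is called *sealed* if $\varphi=\gamma$ on $K$, and each point of $K$ has a neighborhood in which all feasible points with $\varphi\le\gamma$ belong to $K$.

LEMMA 2.2. *If $x_0$ belongs to a sealed set $K$, then $S(x_0)\subseteq K$ and $x_0$ is final.*

*Proof.* The set $K$ is both open and closed in $\{x\in X:\varphi(x)\le\gamma\}$. □

## 3. The Perturbation of a Dead Point

We begin with a homogeneous problem. For the nonnegative orthant, Cottle [9] characterized strict copositivity by the existence of first-order points for every linear term and every principal submatrix. The next lemma shows that the submatrices can be dispensed with if second-order points are required.

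LEMMA 3.1. *Let $C$ be a polyhedral cone containing a vector $d\ne0$ with $d^THd\le0$. Then there is a vector $w$ such that $\frac12x^THx+w^Tx$ has no second-order point on $C$.*

*Proof.* Let $F$ be a minimal face of $C$ containing such a vector, and let $L$ be the lineality space of $C$. We first find $w'$ for which there is no second-order point on $F$.

Suppose that $F=L$. If $H$ is not positive semidefinite on $L$, any $w'$ will do. Otherwise there is a nonzero $d\in L$ with $Hd\perp L$. Then $w'=-d$ gives $(Hx+w')^Td<0$ for all $x\in L$.

Suppose that $F\neq L$. By minimality, $H$ is positive definite on $L$. Choose $e\perp L$ with $e^Tx>0$ on $F\setminus L$. The set $\{x\in F:e^Tx=1\}$ is the sum of $L$ and a polytope, so $x^THx$ attains its minimum $\lambda\le0$ on it, say at $d$. By minimality, $d$ is in the relative interior of $F$, so that $Hd-\lambda e\perp F$. With $w'=-d$ we obtain

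$$
(Hx+w')^Td=\lambda e^Tx-d^Td<0\qquad\text{for all }x\in F.
$$

Since $d$ is a feasible direction at every point of $F$, there is no first-order point on $F$.

Now choose $a$ such that $a^Tx\ge0$ on $C$, with equality exactly on $F$. We claim that $w=a+\delta w'$ has the required property for small $\delta>0$. For each face $G$ of $C$ on whose span $H$ is positive semidefinite, define

$$
W_G=\{\,v-Hx:\ x\in G,\ v\perp G,\ v^Tx'\ge0\text{ for all }x'\in C\,\}.
$$

This cone is polyhedral and hence closed. If a second-order point exists for $w$, then $w$ lies in some $W_G$.

If $G\subseteq F$ and $a+\delta w'=v-Hx\in W_G$, then $x/\delta$ is a second-order point on $F$ for $w'$, because $a\perp F$. This is impossible.

If $G\not\subseteq F$, it suffices to show that $a\notin W_G$. Suppose that $a=v-Hx$ as above. Then $x^THx=-a^Tx\le0$, and semidefiniteness gives $Hx\perp G$. Hence $a\perp G$, which implies $G\subseteq F$, a contradiction. □

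THEOREM 3.2. *The point $x_0$ fails to be a strict local minimizer if and only if there are a vector $w$ and a neighborhood $U$ of $x_0$ such that, for all sufficiently small $\epsilon>0$, the function $\varphi(x)+\epsilon w^Tx$ has no second-order point of $X$ in $U$.*

*Proof.* Suppose that $x_0$ is a strict local minimizer. For small $\epsilon$, the minimum of the perturbed function over the feasible part of a small closed ball about $x_0$ is attained inside the ball. Hence no such $w$ and $U$ exist.

Suppose that $x_0$ is not a strict local minimizer. If it is a first-order point, choose $w$ by Lemma 3.1 with $C=C(x_0)$. Otherwise let $w=0$. If no suitable $U$ exists, there are $\epsilon_j\downarrow0$ and corresponding second-order points $x_j\to x_0$. We may assume that all $x_j$ have the same smallest face $G$.

In the limit, $x_0$ is a first-order point, $x_0\in G$, and $g(x_0)\perp G-x_0$. Hence $G-x_0$ generates a face of $C$ that contains $p_j=x_j-x_0$ in its relative interior. Near $x_0$, the set $X-x_0$ coincides with the cone of feasible directions. Since $g(x_0)\perp C$, the first-order condition at $x_j$ gives, for large $j$,

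$$
(Hp_j+\epsilon_jw)^T(p-p_j)\ge0\qquad\text{for all }p\in C.
$$

Thus $p_j/\epsilon_j$ is a second-order point of $\frac12x^THx+w^Tx$ on $C$, contrary to the choice of $w$. □

The stability of local minimizers themselves was studied by Phu and Yen [22]. Theorem 3.2 also covers dead points that are not minimizers. It does not avoid the NP-hardness of verification, since $w$ is constructed from the face $F$.

By the theorem, a nonstrict local minimizer is never a stable stopping point. We now examine what can be gained by leaving it.

## 4. Steps of Zero Curvature

For each face $F$ of $X$, including $X$ itself, let $M_F$ be the set of points $y\in F$ that have $\varphi(y)=\gamma$ and minimize $\varphi$ on the affine hull of $F$. A nonempty $M_F$ is the intersection of $F$ with an affine set, and so is a polytope. Every local minimizer with value $\gamma$ belongs to $M_F$, where $F$ is its smallest face.

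LEMMA 4.1. *The reduced Hessian at $y\in M_F$ is positive semidefinite, and its nullity is the dimension of the smallest face of $M_F$ containing $y$.*

*Proof.* The smallest face $G$ of $X$ containing $y$ lies in $F$. Therefore $H$ is positive semidefinite, and $g(y)$ vanishes, on the directions parallel to $G$. A vector $d$ is then parallel to $G$ with $d^THd=0$ if and only if $y\pm\epsilon d\in M_F$ for small $\epsilon$. □

In particular, the reduced Hessian is positive definite at each vertex of $M_F$, and has exactly one zero eigenvalue inside each edge. Moving along an edge is thus a step of zero curvature under inertia control.

Each vertex solves a nonsingular KKT system formed from the data, and so has polynomial size. Taking $\gamma$ to be the optimal value shows that every quadratic program over a polytope has a global minimizer of this kind.

LEMMA 4.2. *If some point of $M_F$ is not a local minimizer, then some vertex of $M_F$ is not a local minimizer.*

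*Proof.* Let $y\in M_F$ and $y'$ satisfy (2.1). For $v\in M_F$ we have $g(v)^T(y-v)=0$. Hence $g(v)^T(y'-v)=g(v)^T(y'-y)$, which is affine in $v$. This function is nonpositive at $y$, and therefore at some vertex $v$. Since $\varphi(y')<\gamma=\varphi(v)$, Lemma 2.1 applies to $v$. □

THEOREM 4.3. *Let $x_0$ be a local minimizer with smallest face $F_0$, and let $v_0$ be any vertex of $M_{F_0}$. The following are equivalent.*

(a) *The point $x_0$ is escapable.*

(b) *The set $S(x_0)$ contains a point with $\varphi<\gamma$.*

(c) *There are points $v_1,\dots,v_k$ $(k\ge0)$ such that each segment $[v_{j-1},v_j]$ is an edge of some $M_F$, and $v_k$ is not a local minimizer.*

*Proof.* Clearly (a) implies (b), and (c) implies (a) by Lemma 2.1.

Assume (b), and let $N$ be the component of $\bigcup_FM_F$ that contains $x_0$. Suppose that every point of $N$ is a local minimizer. Each $y\in N$ has an open neighborhood in which $\varphi\ge\gamma$ on $X$, and which meets only those sets $M_F$ that contain $y$. A feasible point of this neighborhood with $\varphi\le\gamma$ is a local minimizer with value $\gamma$. It therefore lies in some $M_F$, and so in $N$. Thus $N$ is sealed, contrary to (b).

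By Lemma 4.2, some $M_F\subseteq N$ has a vertex that is not a local minimizer. If $M_F$ and $M_{F'}$ intersect, their intersection equals both $M_F\cap F'$ and $M_{F'}\cap F$. It is therefore a common face, and contains a common vertex. Since the graph of each polytope is connected, (c) follows. □

Statements (a) and (b) both hold if $x_0$ is not a local minimizer. They are therefore equivalent for every feasible point.

## 5. Upper Bounds on the Complexity

**5.1. General and semidefinite Hessians.**

LEMMA 5.1. *Escapability is in PSPACE.*

*Proof.* A nondeterministic machine stores one point, initially $x_0$. It repeatedly guesses a feasible point of polynomial size, and moves there if $\varphi$ is constant on the connecting segment. It accepts on guessing a point $y'$ that satisfies (2.1) for the stored point $y$.

If such a $y'$ exists, one of polynomial size is obtained by minimizing $\varphi$ over $\{y'\in X:g(y)^T(y'-y)\le0\}$. By Theorem 4.3 the machine accepts exactly the escapable points. Savitch's theorem [23] completes the proof. □

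LEMMA 5.2. *If $H$ is positive or negative semidefinite, the final points are exactly the local minimizers, and they can be recognized in polynomial time.*

*Proof.* In the convex case the local minimizers are the first-order points, and they are global minimizers.

Let $H$ be negative semidefinite, and put $G=\{y\in X:g(x_0)^T(y-x_0)\le0\}$. On $G$, both the linear and the quadratic term of $\varphi(y)-\varphi(x_0)$ are nonpositive. By Lemma 2.1, $x_0$ is a local minimizer if and only if

$$
g(x_0)^T(y-x_0)=0\quad\text{and}\quad H(y-x_0)=0\qquad\text{for all }y\in G.
$$

This can be checked by linear programming.

If it holds, every $y\in G$ has the same gradient as $x_0$ and defines the same set $G$, so $y$ is a local minimizer. Moreover, any $M_F$ that meets $G$ is contained in $G$, since the gradient at a common point is orthogonal to $F-F$. Hence statement (c) of Theorem 4.3 fails. □

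**5.2. One negative eigenvalue.** Suppose that $i_n=1$. Symmetric elimination gives a rational $d$ with $d^THd<0$. With $\ell=Hd$, the matrix $H-\ell\ell^T/(d^THd)$ is positive semidefinite. We make the standard reduction to one variable (compare [14]):

$$
f(t)=\min\{\varphi(x):x\in X,\ \ell^Tx=t\},\qquad t\in T=\{\ell^Tx:x\in X\}.
$$

Each value of $f$ is given by a convex quadratic program, and can be computed in polynomial time [15]. The function $f(t)-t^2/(2d^THd)$ is convex and lower semicontinuous on the compact interval $T$, so $f$ is continuous.

Let $t_0=\ell^Tx_0$, and let $J$ be the component of $\{t\in T:f(t)\le\gamma\}$ containing $t_0$.

LEMMA 5.3. *The point $x_0$ is escapable if and only if $f<\gamma$ somewhere on $J$.*

*Proof.* The compact set $\{x\in X:\varphi(x)\le\gamma,\ \ell^Tx\in J\}$ contains $S(x_0)$, and $\ell$ maps it onto $J$ with convex fibers. A partition of this set into two nonempty closed parts would induce such a partition of $J$. Hence the set equals $S(x_0)$, and Theorem 4.3 applies. □

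LEMMA 5.4. *If $i_n=1$, escapability is in $\mathrm{P}^{\mathrm{NP}}$.*

*Proof.* For each $t\in T$, the problem defining $f(t)$ has a minimizer with a positive-definite reduced Hessian. Hence $f(t)=f_I(t)$ for some index set $I$, where $f_I(t)$ is the minimum of $\varphi$ subject to $\ell^Tx=t$ and equality in the constraints of $I$, and the associated KKT matrix is nonsingular. Each $f_I$ is a polynomial of degree at most two with coefficients of polynomial size.

Let $R$ consist of $t_0$, the ends of $T$, and the real roots of all nonzero polynomials $f_I-\gamma$. Any two points of $R$ are roots of a single integer polynomial of degree at most four and polynomial size. By the root separation bound [17], we can compute a rational $\delta>0$ of polynomial size that is smaller than the distance between any two distinct points of $R$.

The sign of $f-\gamma$ is constant between consecutive points of $R\cap T$. To see this, suppose that $f(t^*)=\gamma$ and that $t^*$ is a limit of points at which $f\ne\gamma$. Infinitely many of these points share one $I$. By continuity, $t^*$ is a root of the nonzero polynomial $f_I-\gamma$, and so lies in $R$.

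If $f(t_0)<\gamma$, the point is escapable. Otherwise, find the least $k\ge1$, if there is one, such that $t_0+k\delta\in T$ and $f(t_0+k\delta)\ne\gamma$. This requires a binary search with polynomially many NP queries. Every open interval between consecutive points of $R$ contains a grid point. Hence $f(t_0+k\delta)-\gamma$ has the first nonzero sign taken by $f-\gamma$ to the right of $t_0$.

Repeat the search to the left. By Lemma 5.3, $x_0$ is escapable if and only if one of the signs found is negative. □

## 6. Mazes of Local Minimizers

The lower bounds use objectives that are essentially sums of products of slacks. The sums telescope, leaving a Hessian of rank two or three.

Repeated folding was used by Ben-Tal and Nemirovski [5] to describe polygons, and by Yarotsky [26] to approximate a square. Related descriptions of points on a parabola appear in [3, 7, 21]. Here the objective must vanish along entire edges, which is the purpose of its one positive eigenvalue.

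**6.1. Folds.** A *fold of order* $q\ge1$ has variables $\rho,u_0,\dots,u_q$. Write

$$
t=u_q,\qquad z=1-\rho,\qquad r_0=\rho,\qquad r_i=2^{i-1}+u_{i-1}\quad(1\le i\le q).
$$

The constraints of the fold are

$$
\rho\le1,\qquad s_i^+=r_i+u_i\ge0,\qquad s_i^-=r_i-u_i\ge0\qquad(0\le i\le q).
$$

They imply $0\le z\le1$ and, by induction,

$$
z\le r_i\le2^i-z\qquad(1\le i\le q). \tag{6.1}
$$

Since $s_i^+s_i^-=r_i^2-u_i^2$, the nonnegative quantity

$$
\Sigma=\sum_{i=0}^qs_i^+s_i^-=\rho^2-t^2+\sum_{i=0}^{q-1}\bigl(4^i+2^{i+1}u_i\bigr) \tag{6.2}
$$

has only two quadratic terms.

A feasible point of the fold is *tight* if $\Sigma=0$. For each $t\in[-2^q,2^q]$ there is exactly one tight point. It is given by $u_{i-1}=|u_i|-2^{i-1}$ and $\rho=|u_0|$, and depends continuously on $t$. Divide this interval into $2^q$ closed *cells* of length two.

LEMMA 6.1. *There is a polynomial-time computable bijection from sign vectors $\sigma\in\{+,-\}^q$ to cells with the following properties. A tight point has $t$ in the cell of $\sigma$ if and only if $\sigma_iu_i\ge0$ for $1\le i\le q$. At such a point, $\rho$ is the distance from $t$ to the center of the cell, and*

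$$
s_i^{\sigma_i}\ge2z,\qquad s_i^{-\sigma_i}=0\qquad(1\le i\le q).
$$

*Proof.* The tight points with these signs are given by $u_0\in[-1,1]$ and $u_i=\sigma_i(2^{i-1}+u_{i-1})$. Hence $t=t_\sigma\pm u_0$, where $t_\sigma$ is an odd integer, and $t$ runs through one cell. Every $t$ arises from some $\sigma$, and there are as many cells as sign vectors, so the correspondence is a bijection. Finally, $s_i^{\sigma_i}=2r_i\geq 2z$ by (6.1). □

**6.2. Circuits.** A property of cells that is decidable in polynomial time has a polynomial-size circuit in $\sigma$. By De Morgan's laws, we may assume that the circuit consists of binary AND and OR gates applied to the literals "$\sigma_i=+$" and "$\sigma_i=-$". Give these literals the values $s_i^+$ and $s_i^-$.

Let $D$ be the total number of gates, numbered in topological order. For gate $j$, with input values $a$ and $b$, introduce a variable $y_j\ge-1$ and the constraints

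$$
y_j\le a,\ \ y_j\le b\quad\text{(AND)},\qquad\qquad y_j\le a+b\quad\text{(OR)}.
$$

Let $\hat y\ge0$ be obtained by evaluating AND as a minimum and OR as a sum. Then $\hat y$ is a continuous function of the fold variables, it satisfies the gate constraints, and every solution of these constraints has $y\le\hat y$.

LEMMA 6.2. *Let $\sigma$ be any sign vector. If gate $j$ is true at $\sigma$, then $\hat y_j\ge\min_{i\ge1}s_i^{\sigma_i}$. If it is false, then $\hat y_j\le2^j\max_{i\ge1}s_i^{-\sigma_i}$. Moreover, the values $y_j=\hat y_j-3^{j-D-1}$ satisfy all gate constraints strictly.*

*Proof.* The two bounds follow by induction on $j$. For the last claim, the amount subtracted at gate $j$ is positive, is at most $\frac13$, and exceeds twice the amount subtracted at any earlier gate. □

The same construction applies to circuits that read the signs of two folds.

**6.3. One negative eigenvalue.** Krentel [16] proved that the following problem is $\mathrm{P}^{\mathrm{NP}}$-complete: given a Boolean formula, decide whether its lexicographically greatest satisfying assignment exists and gives the last variable the value one.

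Let the formula have $q-1$ variables. Label the cells of $[0,2^q]$, from left to right, with the assignments in decreasing order. A cell whose label satisfies the formula is an *exit* if the last variable is one, and a *wall* otherwise. All other cells, including those of $[-2^q,0]$, are *corridors*. We must decide whether there is a first cell that is not a corridor, and whether it is an exit.

Let $y_B$ be the output of a circuit that is true on the cells that are not walls. Let $y_E$ be the output of a circuit that is true on the exits and on the cells of $[-2^q,0]$. Put $\kappa=2^{-D-2}$, and add a variable $\eta$. Subject to the fold and gate constraints, the problem is

$$
\begin{aligned}
&\text{minimize}&&\varphi=\Sigma-2z\eta+\eta^2\\
&\text{subject to}&&y_B\ge z,\qquad -1\le\eta\le\kappa s_q^+,\qquad \eta\le\kappa y_E .
\end{aligned} \tag{6.3}
$$

By (6.2), the quadratic part of $\varphi$ is $(\rho+\eta)^2-t^2$, so that $i_p=i_n=1$. The constant term of $\varphi$ is immaterial.

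Let $x_0$ be tight in the leftmost cell, with $\rho=\frac12$, $\eta=0$, and the strictly feasible gate values of Lemma 6.2. Both outputs are at least $\frac23$, so $x_0$ is feasible, and $\gamma=0$.

LEMMA 6.3. *Let a feasible point of (6.3) satisfy $\sigma_iu_i\ge0$ for $1\le i\le q$, where the cell of $\sigma$ is not an exit. Then $\varphi\ge\frac12\Sigma+\eta^2$.*

*Proof.* Let $\omega=\max_{i\ge1}s_i^{-\sigma_i}$. Since $s_i^{\sigma_i}\ge r_i\ge z$, we have $\Sigma\ge z\omega$. Either $\sigma_q=-$, in which case $s_q^+\le\omega$, or the second circuit is false, in which case $y_E\le2^D\omega$. In both cases $\eta\le\omega/4$. Hence $2z\eta\le\frac12\Sigma$. □

LEMMA 6.4. *The point $x_0$ of (6.3) is escapable if and only if there is an exit with only corridors to its left.*

*Proof.* Suppose that there is such an exit. Raise the gate variables to $\hat y$. Then increase $t$ through tight points, with $y=\hat y$ and $\eta=0$, until the center of the exit is reached. By Lemmas 6.1 and 6.2 this path is feasible, and $\varphi=0$ along it. At the center we have $z=1$, $s_q^+\ge2$ and $y_E\ge2$. Thus $\eta$ can be increased, and $\varphi=-2\eta+\eta^2$ decreases.

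Suppose that there is no such exit. Let $\tau$ be the left end of the first wall, or $\tau=2^q$ if every cell is a corridor. Let $K$ be the set of feasible points with $\Sigma=0$, $\eta=0$ and $t\le\tau$. We show that $K$ is sealed.

Take $x\in K$ and a feasible $x'$ near $x$ with $\varphi(x')\le0$. Choose $\sigma$ with $\sigma_iu_i\ge0$ at $x'$. If $x'$ is close enough, these inequalities also hold at $x$. The cell of $\sigma$ then contains a value $t\le\tau$, and so is a corridor or the first wall.

By Lemma 6.3, $x'$ is tight with $\eta=0$. If the cell is a corridor, then $x'\in K$. If it is the wall, Lemma 6.2 gives $z\le y_B\le0$ at $x'$. Hence $t$ is an end of the cell, and by closeness $t=\tau$. Again $x'\in K$, and Lemma 2.2 applies. □

**6.4. Two negative eigenvalues.** Consider a $2^q\times2^q$ grid of square cells, each *free* or *blocked* as specified by a circuit. Cells are adjacent if they share a side. The next lemma is a succinct form of the series–parallel embedding of formulas in grids used in [2, 4].

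LEMMA 6.5. *It is PSPACE-hard to decide whether a given free cell is connected through free cells to a free cell in the last column. The given cell may be assumed to lie outside that column.*

*Proof.* We reduce from the truth of a prenex quantified Boolean formula [24]. For each assignment to an initial segment of the variables, we define an array whose first and last columns are free.

- For a complete assignment, the array has one row of three cells. The middle cell is free if and only if the assignment satisfies the quantifier-free part.
- If the next quantifier is universal, the arrays for its two values are placed side by side.
- If it is existential, they are stacked, separated by a row in which only the first and last cells are free.

Call a path of free cells from the first column to the last a *crossing*. A side-by-side array has a crossing if and only if both parts do. In a stacked array, a shortest crossing meets the outer columns only at its ends. It therefore avoids the separating row and lies in one part. By induction, the array for the empty assignment has a crossing if and only if the formula is true.

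The dimensions of this array have polynomially many bits, and the state of a cell is found in polynomial time by following the recursion. Place the array against the right edge of the grid, block all other cells, and start in the first column of the array. □

Take two folds of order $q$, and mark the quantities of the second with primes. The pair $(t,t')$ ranges over the grid. Let $y_B$ be the output of a circuit that is true on the free cells. Let $\bar t=2^q-1$ be the center of the last column. Subject to the fold and gate constraints, the problem is

$$
\begin{aligned}
&\text{minimize}&&\varphi=\Sigma+\Sigma'+2\rho\rho'+2\eta(\bar t-t)-\eta^2\\
&\text{subject to}&&y_B\ge1-\rho-\rho',\qquad 0\le\eta\le1 .
\end{aligned} \tag{6.4}
$$

The quadratic part of $\varphi$ is $(\rho+\rho')^2-(t+\eta)^2-t'^2$, so that $i_p=1$ and $i_n=2$.

Let $x_0$ have both folds tight in the starting cell, with $\rho=\frac12$, $\rho'=0$, $\eta=0$, and the strictly feasible gate values of Lemma 6.2. Again $x_0$ is feasible and $\gamma=0$.

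LEMMA 6.6. *The point $x_0$ of (6.4) is escapable if and only if the starting cell is connected to a free cell in the last column.*

*Proof.* The *cross* of a cell is the union of the two segments joining midpoints of opposite sides. When both folds are tight, $\rho\rho'=0$ holds exactly when $(t,t')$ lies on a cross. Crosses of distinct cells meet only if the cells are adjacent, and then only at the midpoint of the common side.

On the cross of a free cell, Lemmas 6.1 and 6.2 give

$$
\hat y_B\ge2\min(z,z')\ge1-\rho-\rho',
$$

so the whole cross is feasible. On the cross of a blocked cell they give $y_B\le0$. This forces $\rho+\rho'\ge1$, so only the four endpoints are feasible.

If the connection exists, raise the gate variables to $\hat y$ and follow crosses to the center of a free cell in the last column. Along this path $\varphi=0$. At its end $t=\bar t$, and increasing $\eta$ gives $\varphi=-\eta^2$.

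Otherwise, let $\Gamma$ be the set of free cells connected to the starting cell. Let $K$ consist of the feasible points with $\Sigma=\Sigma'=\eta=0$ and $(t,t')$ on the cross of a cell of $\Gamma$. On $K$ we have $t\le\bar t-1$. Hence, near $K$,

$$
\varphi\ge\Sigma+\Sigma'+2\rho\rho'+\eta\bigl(2(\bar t-t)-1\bigr),
$$

and the coefficient of $\eta$ is positive.

A feasible point with $\varphi\le0$ close to $x\in K$ therefore has $\Sigma=\Sigma'=\rho\rho'=\eta=0$. It lies on a cross that also passes through the position of $x$. If the corresponding cell is free, that cell belongs to $\Gamma$. If it is blocked, the point lies at an endpoint of the cross, which by closeness is the position of $x$. In both cases the point is in $K$, so $K$ is sealed. □

## 7. The Complexity of Proceeding

It remains to check that the points constructed in Section 6 present no difficulty for verification.

LEMMA 7.1. *In both (6.3) and (6.4), the constraints active at $x_0$ are linearly independent and have positive multipliers, and $\varphi$ is constant on the affine set that they define.*

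*Proof.* The gate constraints and the constraints on the circuit outputs are inactive. In a fold with $\rho=\frac12$, exactly one of $s_i^+$ and $s_i^-$ vanishes for each $i$. In the fold with $\rho'=0$ the same is true for $i\ge1$, while both slacks vanish for $i=0$. The only other active constraint is $\eta\le\kappa s_q^+$ in (6.3), and $\eta\ge0$ in (6.4). These equations determine the variables $u_i$, $\rho'$, $u_i'$ and $\eta$ successively from $\rho$, and so are independent.

If just one of $s_i^\pm$ vanishes, the gradient of $s_i^+s_i^-$ is $2r_i>0$ times the gradient of the vanishing slack. In (6.4), the term $2\rho\rho'$ gives the multiplier $\rho=\frac12$ to each of the two slacks whose sum is $2\rho'$. The multiplier of $\eta\ge0$ is $2(\bar t-t)>0$. In (6.3), the constraint $\eta\le\kappa s_q^+$ has multiplier $2z=1$, and this reduces the multiplier of $s_q^+\ge0$ to $2r_q-\kappa>0$.

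Finally, every product in $\varphi$ has a factor that vanishes on the affine set. □

Fix $\rho$ and the gate variables by artificial constraints. The working set then defines a vertex, and $x_0$ is a dead point satisfying assumptions A1–A3, A4′ and A5 of [11]. In the notation of that paper, $m_R=0$ and $Y_A^THY_A=0$. Algorithm 6.1 of [11] therefore reports a local minimizer in its first pass.

THEOREM 7.2. *Consider rational problems (1.1) with a bounded feasible region and with prescribed values of $i_p$ and $i_n$. Deciding whether a given feasible point is escapable is*

(a) *solvable in polynomial time if $i_p=0$ or $i_n=0$;*

(b) *$\mathrm{P}^{\mathrm{NP}}$-complete if $i_p\ge1$ and $i_n=1$;*

(c) *PSPACE-complete if $i_p\ge1$ and $i_n\ge2$.*

*The upper bounds do not require the nonzero value of $i_p$ or, in (a) and (c), of $i_n$ to be fixed. The lower bounds hold for local minimizers at which the active constraints are linearly independent and have positive multipliers.*

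*Proof.* The upper bounds are Lemmas 5.1, 5.2 and 5.4. For $(i_p,i_n)=(1,1)$ and $(1,2)$, the lower bounds follow from Lemmas 6.4–6.6 and 7.1.

To increase $i_p$, add a term $\xi^2$ in a new variable $\xi\in[-1,1]$, starting at $\xi=0$. To increase $i_n$, add a term $4-\xi^2$ with $\xi\in[1,2]$, starting at $\xi=2$. These terms are nonnegative and vanish initially. The new set $S(x_0)$ thus projects into the old one, and escapability is unchanged. The conditions on the active constraints are preserved. □

The same construction separates final points from local minimizers, which can be found in polynomial time when $i_n=1$ [14].

COROLLARY 7.3. *Finding a final point of (1.1) is NP-hard, even if $i_p=i_n=1$.*

*Proof.* In (6.3), make every cell with a satisfying label an exit, so that there are no walls. If the formula is unsatisfiable, Lemma 6.3 gives $\varphi\ge0$ on the whole feasible region.

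Suppose that it is satisfiable. Apply Section 5.2 with $\ell^Tx$ a multiple of $t$. The tight points show that $f\le0$ throughout $T$, and an exit gives a negative value. By Lemma 5.3, every point with $\varphi\ge0$ is escapable.

Hence the value at any final point is negative if and only if the formula is satisfiable. □

## 8. Conclusions

Identifying a local minimizer does not establish that a method has to stop. Over a bounded feasible region, only strict local minimizers survive every small linear perturbation. From any other local minimizer, inertia-controlled steps of zero curvature are enough to reach a point of descent whenever one can be reached without ascent.

Deciding whether such steps will succeed is easy when $H$ is semidefinite. It is $\mathrm{P}^{\mathrm{NP}}$-complete for indefinite Hessians of rank two, and PSPACE-complete for Hessians of rank three with two negative eigenvalues. This difficulty is distinct from that of copositivity, since it occurs when all regular multipliers are positive.

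The hard instances use general linear constraints and exact ties in the objective. We have not determined whether the same classification holds when the only constraints are simple bounds.
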